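# The Worst-Case Price of Timing-Anomaly Freedom for Event-Driven Non-Preemptive Scheduling on Heterogeneous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler for a task DAG is free of timing anomalies if shortening tasks never lengthens the response time. Known anomaly-free schedulers achieve this by keeping ready tasks waiting. We determine how much of this loss is unavoidable in the worst case. Consider deterministic non-preemptive schedulers that know the DAG, learn an execution time only when the task finishes, and never idle all processors at once. For every platform with $M$ processors, we give a DAG with wide execution-time intervals on which every such anomaly-free scheduler has competitive ratio arbitrarily close to $M$. This is the ratio of sequential execution. On $m$ identical processors and DAGs of height at most $h$, the optimal ratio is exactly $\min\{m,\,h+1-h/m\}$.

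On identical processors, a constant ratio returns if we allow anomalies, advance knowledge of execution times, processor sharing, or idling of the whole platform. For strict anomaly freedom, which constrains the finish time of every task, the last two relaxations do not help, even on DAGs of polynomial size. In contrast, if every type has at least two processors, a single worst-case simulation can safely bound all finish times at a ratio that depends only on the number of types.

## I. INTRODUCTION

Graham [2] proved two facts about greedy scheduling of a DAG on $m$ identical processors. Its response time is always within a factor $2-1/m$ of the optimum, and it can increase when tasks become shorter. The second phenomenon is a *timing anomaly* (TA). On a platform with $K$ processor types, where each task has a prescribed type, the factor is at most $K+1$ [3].

Anomalies make it unsafe to estimate the worst-case response time (WCRT) by simulating every task at its worst-case execution time (WCET). Several dynamic schedulers have been designed to remove them [4]–[6]. For heterogeneous systems, Zhu et al. [1] proposed Deterministic Dynamic Execution (DDE), which fixes a processor type for each task and an order in which tasks start. They also introduced *strict* TA freedom, which applies to the progress of every task. In their experiments, DDE raises the average response time by 4.2%.

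This leaves a basic question: can a more flexible TA-free scheduler keep a guarantee like Graham's? A negative answer has to cover arbitrary decision rules. It also has to cope with the weakness of ordinary TA freedom, which constrains one number per run. A scheduler may start tasks out of order and make up for it later.

We show that the answer is negative. In the worst case, a TA-free event-driven non-preemptive scheduler gains nothing from having more than one processor. All schedulers in this paper are deterministic. A scheduler is *online* if it learns execution times only at completion, and *non-stalling* if it never idles the whole platform before the DAG finishes. Our contributions are the following.

- On any platform with $M$ processors, the optimal competitive ratio of online, non-preemptive, non-stalling, TA-free schedulers is exactly $M$ (Theorem 1).
- On $m$ identical processors and DAGs of height at most $h$, their optimal ratio is exactly $\min\{m,h+1-h/m\}$. DDE with a level order attains it (Theorems 2 and 4).
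- For online strictly TA-free schedulers, the same lower bounds hold with preemption and stalling, on DAGs of polynomial size (Theorem 3).
- On identical processors, dropping any one of the four assumptions of Theorem 1 permits a ratio below 3 (Theorem 5).
- With at least two processors per type, a safe all-WCET simulation is compatible with ratio $3K+1$ (Theorem 6).

The lower bounds are worst-case statements over DAGs and execution-time intervals. Section VII discusses their scope.

## II. PRELIMINARY & MOTIVATION

### A. Heterogeneous System and Task Model

A platform has $m_k\ge1$ identical processors of type $k$, for $k=1,\dots,K$. Let $M=\sum_k m_k$. When $K=1$, we write $m$ for $M$.

A *task system* is a DAG $(V,E)$ with $n=|V|$ tasks. Each task has a type and an interval $[\mathrm{BCET}_v,\mathrm{WCET}_v]$ of positive execution times. This is the case of the multi-typed model of [1] in which each task has one eligible type, so our lower bounds also hold in that model.

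We write $u\prec v$ if there is a nonempty path from $u$ to $v$. An *antichain* is a set of pairwise incomparable tasks. The *height* is the largest number of tasks on a path.

A vector $p$ gives each task an execution time $p_v$ in its interval. Vectors are compared coordinatewise. We write $[U;y,x]$ for the vector that equals $y$ on $U\subseteq V$ and $x$ elsewhere. In all lower bounds, every task has the same interval $[\beta,1]$, where $\beta>0$ is fixed before the scheduler is chosen.

### B. Response Time and Competitive Ratio

A *scheduler* for a task system maps each vector $p$ to a feasible schedule, called the *run of $p$*. It may depend arbitrarily on the task system, and we place no limit on its computation. Let $C_v(p)$ be the finish time of $v$, and let $R(p)=\max_v C_v(p)$ be the response time.

A non-preemptive schedule executes each task without interruption on one processor of its type. A preemptive schedule may execute each ready task at any rate in $[0,1]$, with total rate at most $m_k$ on type $k$. Thus preemption includes processor sharing.

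Let $\mathrm{OPT}(p)$ be the least response time of a non-preemptive schedule. The *competitive ratio*, or simply *ratio*, of a scheduler is $\sup_p R(p)/\mathrm{OPT}(p)$. Let $L(p)$ be the length of a longest path, let $W_k(p)$ be the work of type $k$, and let $W=\sum_kW_k$. Then

$$\mathrm{OPT}\ge L,\qquad \mathrm{OPT}\ge W_k/m_k,\qquad \mathrm{OPT}\ge W/M. \tag{1}$$

### C. Motivation

The following informal example contains the main idea. Take $m\ge2$ identical processors and tasks $a_0,\dots,a_m,z_0,\dots,z_m$. Let $a_i$ precede every $z_j$ except $z_i$.

Suppose the $a_i$ are negligible and the $z_j$ take one unit each. Some $z_w$ cannot start before time 1. Give it a large execution time $H$. The response time is then at least $H+1$.

Now lengthen $a_w$ slightly. This holds back every $z_j$ except $z_w$, so a greedy scheduler starts $z_w$ almost at once. The response time falls to about $H$, which is an anomaly.

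There are two ways to prevent it. The scheduler can keep $z_w$ waiting for $a_w$, or it can keep another $z_j$ waiting for $z_w$. Either way, two independent tasks are executed in series. We will show that such decisions persist across runs, and then force them on every pair in a set of $M$ independent tasks.

## III. SCHEDULER MODELING

**Definition 1.** (Online Scheduler): For distinct vectors $p,p'$, let $t^*$ be the first time in the run of $p$ at which some task $v$ with $p_v\ne p'_v$ has executed for $\min\{p_v,p'_v\}$. A scheduler is *online* if the runs of $p$ and $p'$ always coincide on $[0,t^*)$.

Before $t^*$, the two vectors produce the same observations. An online scheduler may use clocks, timers and the entire history.

**Definition 2.** (Non-Stalling Scheduler): A scheduler is *non-stalling* if the total execution rate is at least 1 at every time before $R(p)$. Without preemption, this means that some task is running.

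Such a scheduler may leave $M-1$ processors idle while tasks are ready. Call a non-preemptive online scheduler *event-driven* if it starts tasks only at time 0 and at completions. Every event-driven scheduler is non-stalling, since otherwise it would never resume. This covers list scheduling and DDE.

If a non-stalling scheduler has finished all tasks of $U$ by time $t$, then

$$R(p)\le t+\sum_{v\notin U}p_v. \tag{2}$$

In particular $R\le W\le M\cdot\mathrm{OPT}$. So every non-stalling scheduler, including sequential execution, has ratio at most $M$.

## IV. DEFINITIONS OF TIMING-ANOMALY FREEDOM

**Definition 3.** (TA-Free): A scheduler is *TA-free* if $p\le p'$ implies $R(p)\le R(p')$.

**Definition 4.** (Strictly TA-Free): Let $\alpha\ge1$. A scheduler is *$\alpha$-strict* if $p\le p'$ implies $C_v(p)\le\alpha\, C_v(p')$ for every task $v$. It is *strictly TA-free* if it is 1-strict.

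Zhu et al. formulate strict TA freedom as monotonicity of execution progress. Definition 4 keeps only its consequence for finish times.

**Definition 5.** (WCET-Safe): A scheduler is *WCET-safe* if $C_v(p)\le C_v(\mathrm{WCET})$ for every vector $p$ and every task $v$.

Strict TA freedom implies both TA freedom and WCET safety. The term "anomaly-free" is sometimes used for a comparison with the all-WCET run alone. Our lower bounds do not apply to that notion, as Theorem 6 shows.

## V. LOWER BOUNDS & PROOFS

Throughout, $0<\varepsilon<1$. Each proof gives a ratio within $7M\varepsilon$ of the claimed value. The stated bounds follow on replacing $\varepsilon$ by $\varepsilon/(7M)$. Lemmas 1, 3 and 4 are proved in the appendix.

### A. Serial and Parallel Pairs

Fix a typed DAG with $n$ tasks, and put $B=5n/\varepsilon$. By Ramsey's theorem, there is a number $s$ such that every coloring of the pairs of an $s$-element set with $2^{n^2}$ colors has a monochromatic four-element subset. Call $1,B^{-1},\dots,B^{-(s-1)}$ the *scales*. Set $\beta=B^{-(s-1)}$.

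Now fix an online, non-preemptive, non-stalling, TA-free scheduler. For scales $x<y$, let $\Gamma(x,y)$ be the graph on $V$ whose edges are the pairs $\{u,v\}$ with

$$R\big([\{u,v\};y,x]\big)\ge\tfrac32\,y.$$

There are at most $2^{n^2}$ graphs on $V$. Hence there are scales $\mu_0<\mu_1<\mu_2<\mu_3$ for which all six graphs $\Gamma(\mu_i,\mu_j)$ are equal. Call a pair of tasks *serial* if it is an edge of this common graph, and *parallel* otherwise. Note that $\mu_{i+1}\ge B\mu_i$.

**Lemma 1.** (Behavior of Pairs)

(a) Let $\{u,v\}$ be parallel and let $i<j$. If $p_u=p_v=\mu_j$ and all other entries of $p$ are at most $\mu_i$, then $u$ and $v$ both start before $\mu_j/2$.

(b) Let $\{u,v\}$ be serial. If all entries of $p$ lie in $[\mu_0,\mu_2]$, then $u$ and $v$ never execute at the same time.

The next lemma makes Section II-C rigorous.

**Lemma 2.** (Forced Serial Pair) Every set $Z$ of $M+1$ tasks contains a task $w$ with the following property. Put $Z'=Z\setminus\{w\}$, and suppose that

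- $v\notin Z'$, and either $v=w$ or $w\prec v$;
- $a\notin Z\cup\{v\}$, and $a\prec z$ for all $z\in Z'$.

Then $\{a,v\}$ is serial, or $\{z,v\}$ is serial for some $z\in Z'$.

*Proof.* We compare the runs of four vectors.

**Step 1: one task starts late.** Let $p^{(1)}=[Z;\mu_2,\mu_0]$. No task of $Z$ finishes before $\mu_2$, and there are only $M$ processors. So some $w\in Z$ starts at time $\mu_2$ or later. Fix this $w$, and let $v$ and $a$ be as in the statement.

**Step 2: make the delay visible.** Let $p^{(2)}$ equal $\mu_2$ on $Z'$, $\mu_3$ on $v$, and $\mu_0$ elsewhere. It differs from $p^{(1)}$ only at $w$ and $v$. Neither starts before $\mu_2$ in the run of $p^{(1)}$. By Definition 1, the same holds in the run of $p^{(2)}$. Thus

$$R(p^{(2)})\ge\mu_3+\mu_2. \tag{3}$$

**Step 3: let $v$ start early.** Assume that $\{a,v\}$ is parallel, since otherwise we are done. Obtain $p^{(3)}$ from $p^{(2)}$ by raising the time of $a$ from $\mu_0$ to $\mu_1$.

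Consider first the run of $[\{a,v\};\mu_1,\mu_0]$. By Lemma 1(a), $v$ starts before $\mu_1/2$. No task of $Z'$ starts before $\mu_1$, because $a$ precedes all of them. Task $v$ cannot have executed for $\mu_1$ before time $\mu_1$.

This vector differs from $p^{(3)}$ only on $Z'\cup\{v\}$, so the two runs coincide on $[0,\mu_1)$. Hence $v$ starts before $\mu_1/2$ in the run of $p^{(3)}$.

**Step 4: another task must be held back.** Suppose that every task of $Z'$ starts by time $\mu_3/2$ in the run of $p^{(3)}$. Then all of $Z'\cup\{v\}$ finishes by $\mu_3+\mu_1/2$. Every other task has length at most $\mu_1$. By (2) and (3),

$$R(p^{(3)})\le\mu_3+n\mu_1<\mu_3+\mu_2\le R(p^{(2)}).$$

Since $p^{(3)}\ge p^{(2)}$, this contradicts TA freedom. So some $z\in Z'$ starts after $\mu_3/2$.

**Step 5: that task is serial with $v$.** Obtain $p^{(4)}$ from $p^{(3)}$ by raising the time of $z$ to $\mu_3$. By Definition 1, $z$ still starts after $\mu_3/2$. The vector $p^{(4)}$ equals $\mu_3$ on $\{z,v\}$ and is at most $\mu_2$ elsewhere. By Lemma 1(a), $\{z,v\}$ is not parallel. ∎

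### B. The Exact Ratio on Heterogeneous Systems

An *ordered poset* is a finite partial order together with a linear extension $\lhd$. A *copy* of one ordered poset in another is the image of an injection that preserves and reflects both relations. We use the following case of the Ramsey theorem for ordered posets [10], [11]. It is Theorem 1 of [11] with one linear order, applied to the two-element antichain.

**Fact.** For every ordered poset $Q$ and every $d\geq 1$, there is an ordered poset $P$ with the following property. For every $d$-coloring of the incomparable pairs of $P$, there is a copy of $Q$ whose incomparable pairs all have the same color.

**Theorem 1.** For every platform with $M$ processors and every $\varepsilon>0$, there is a task system on which every online, non-preemptive, non-stalling, TA-free scheduler has ratio at least $M-\varepsilon$. Sequential execution in a fixed topological order has all four properties and has ratio at most $M$ on every task system.

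*Proof.* The second statement follows from Section III, since sequential execution has $R=W$.

For the first, let $Q$ have elements $a_i,z_i,v_i$ for $i=0,\dots,M$. Its relations are

$$z_i<v_i,\qquad\text{and}\qquad a_i<z_j,\quad a_i<v_j\quad (i\ne j).$$

Its linear extension lists all $a_i$, then all $z_i$, then all $v_i$. Let $P$ be given by the Fact with $d=2^{K^2}$.

The tasks are the pairs $(x,k)$ with $x\in P$ and $1\le k\le K$. Task $(x,k)$ has type $k$. It precedes $(y,l)$ exactly when $x<y$ in $P$. Choose $\beta$ as in Section V-A, and fix a scheduler with the four properties.

Color each incomparable pair $x\lhd y$ of $P$ by the set

$$\{(k,l):\ \{(x,k),(y,l)\}\text{ is serial}\}.$$

Take a copy of $Q$ whose incomparable pairs all have the same color $S$, and identify $Q$ with this copy.

We claim that $S$ contains every $(k,l)$. Apply Lemma 2 to $Z=\{(z_j,k):0\le j\le M\}$, and let $w=(z_i,k)$ be the resulting task. Take $v=(v_i,l)$ and $a=(a_i,k)$. Then $(v_i,l)$ is serial with $(a_i,k)$, or with some $(z_j,k)$ where $j\ne i$. Both $a_i\lhd v_i$ and $z_j\lhd v_i$ are incomparable pairs of $Q$. In either case $(k,l)\in S$.

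Choose $k_1,\dots,k_M$ so that each type $k$ occurs $m_k$ times. By the claim,

$$U=\{(v_1,k_1),\dots,(v_M,k_M)\}$$

is an antichain of pairwise serial tasks. Let $p=[U;\mu_2,\mu_0]$. Lemma 1(b) gives $R(p)\ge M\mu_2$.

Another schedule executes all ancestors of $U$ sequentially, then all of $U$ at once, then the remaining tasks sequentially. Hence $\mathrm{OPT}(p)\le\mu_2+n\mu_0\le(1+\varepsilon)\mu_2$. The ratio is at least $M/(1+\varepsilon)$. ∎

### C. The Exact Ratio for Bounded Height

The Fact gives no control over height or size. For identical processors we use an explicit DAG, based on the convex-direction construction of unique paths [12], [13]. Define

$$r(m,h)=\min\{m,\ h+1-h/m\}.$$

For $h\ge m$ this equals $m$. So in lower bounds we may assume $h\le m$, in which case $r(m,h)=h+(m-h)/m$.

Let $q\ge4/\varepsilon$ be an integer. Take $\kappa=\lceil m/\varepsilon\rceil$ disjoint copies of $\mathbb Z_{hq}\times\mathbb Z_{hq^2}$, called *blocks*. A *line* $\sigma$ consists of a point $y$ in a block and a direction $d\in\{1,\dots,q\}$. Its position at step $i$ is the point

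$$\sigma(i)=y+i\,(d,d^2)$$

of the same block. There are $N=\kappa h^2q^4$ lines. An *$i$-bundle* is the set of lines with a given position at step $i$. For each $i$, the $i$-bundles partition the lines into $N/q$ sets of size $q$.

The DAG $D$ has a task $x_i^\sigma$ for each line $\sigma$ and each *layer* $i\in\{1,\dots,h\}$. Its edges are

$$x_i^\sigma\to x_j^\tau\qquad\text{whenever } i<j,\ \ \sigma\ne\tau,\ \ \sigma(i)=\tau(i).$$

So $D$ has $n=hN$ tasks and height at most $h$. Each layer is an antichain.

**Lemma 3.** (Independence along a Line) For every line $\sigma$, the tasks $x_1^\sigma,\dots,x_h^\sigma$ form an antichain.

Let $\lambda,\lambda_0\in[\beta,1]$ satisfy $\lambda_0\le\varepsilon\lambda/n$. Put

$$\delta=\lambda_0+\frac{(m-h)\lambda}{N},\qquad t_0=(1-\varepsilon)\frac{(m-h)\lambda}{m}.$$

Since $n\ge2$ and $N\ge2m/\varepsilon$, we have $\delta\le\varepsilon\lambda$. Let $p^\sigma$ equal $\lambda$ on the tasks of $\sigma$, $\delta$ on the other tasks of layer 1, and $\lambda_0$ elsewhere.

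Call $\sigma$ *slow* if, by time $t_0$ in the run of $p^\sigma$, task $x_1^\sigma$ has executed for less than $\delta$ and the other tasks of $\sigma$ have not executed at all.

**Lemma 4.** (Many Slow Lines) On $m$ identical processors:

(a) $\mathrm{OPT}(p^\sigma)\le(1+4\varepsilon)\lambda$ for every line $\sigma$.

(b) For every online scheduler, preemptive or not, at least $3\varepsilon N/4$ lines are slow.

If $h=m=M$, both statements also hold on any platform with $M$ processors, provided that $m_k$ of the layers have type $k$ for each $k$.

**Theorem 2.** For all $m,h\ge1$ and $0<\varepsilon<1$, there is a task system for $m$ identical processors, with height at most $h$ and $2^{O(m)}\varepsilon^{-5}$ tasks, on which every online, non-preemptive, non-stalling, TA-free scheduler has ratio at least $r(m,h)-\varepsilon$.

*Proof.* Use $D$ with $q=\lceil h^24^m/\varepsilon\rceil$, and choose $\beta$ as in Section V-A. Fix a scheduler. Take $\lambda=\mu_2$ and $\lambda_0=\mu_0$.

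**Case 1: some layer contains $m$ pairwise serial tasks.** They form an antichain. The last two paragraphs of the proof of Theorem 1 give ratio at least $m/(1+\varepsilon)$.

**Case 2: no layer does.** Fix $i<j$ and an $i$-bundle. Let $Y$ be the set of tasks $x_j^\sigma$ for which $\sigma$ is in the bundle and $\{x_i^\sigma,x_j^\sigma\}$ is parallel.

Suppose that $Y$ contains a set $Z$ of $m+1$ pairwise parallel tasks. Let $w=x_j^\sigma$ be given by Lemma 2. The task $a=x_i^\sigma$ precedes all of $Z\setminus\{w\}$. With $v=w$, neither conclusion of Lemma 2 holds, a contradiction.

So $Y$ contains neither $m+1$ pairwise parallel tasks nor $m$ pairwise serial tasks. The Erdős–Szekeres bound on Ramsey numbers [14] gives

$$|Y|<\binom{2m-1}{m}\le4^m.$$

Sum over all $i<j$ and all $i$-bundles. The number of lines that contain a parallel pair is at most

$$\frac{h^2}{2}\cdot\frac Nq\cdot4^m\le\frac{\varepsilon N}{2}.$$

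By Lemma 4(b), some slow line $\sigma$ has only serial pairs. All entries of $p^\sigma$ lie in $[\mu_0,\mu_2]$. By Lemma 1(b), the tasks of $\sigma$ execute one at a time. Therefore

$$R(p^\sigma)\ge t_0+h\lambda-\delta\ge\big(r(m,h)-2\varepsilon\big)\lambda.$$

Lemma 4(a) completes the proof. ∎

### D. Strict TA Freedom under Preemption and Stalling

**Theorem 3.** Let $\alpha\ge1$ and $0<\varepsilon<1$. Consider online $\alpha$-strict schedulers, which may preempt and stall.

(a) On $m$ identical processors, there is a task system of height at most $h$ on which all of them have ratio at least $r(m,h)-\varepsilon$.

(b) On any platform with $M$ processors, there is a task system on which all of them have ratio at least $M-\varepsilon$.

In both cases, the number of tasks and the ratio WCET/BCET are polynomial in $M$, $\alpha$ and $1/\varepsilon$.

*Proof.* For (b), put $h=m=M$ and give type $k$ to $m_k$ layers. The argument is then the same for both parts. Use $D$ with

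$$q=\lceil4\alpha h^2m^2/\varepsilon^2\rceil,\qquad \lambda=1,\qquad \lambda_0=\beta=\varepsilon/n,\qquad \eta=\varepsilon/h.$$

Fix $j\ge2$ and a $(j-1)$-bundle. Let $X$ be the set of layer-$j$ tasks of its lines. Call a line $\sigma$ of the bundle *early at $j$* if $x_j^\sigma$ finishes by time $\alpha m$ in the run of $[X;\eta,\beta]$.

The platform performs at most $\alpha m^2$ work by that time. So at most $\alpha m^2/\eta$ lines of the bundle are early at $j$. The number of lines that are early at some $j$ is therefore at most

$$h\cdot\frac Nq\cdot\frac{\alpha m^2}{\eta}\le\frac{\varepsilon N}4.$$

By Lemma 4(b), some slow line $\sigma$ is never early. We show that $R(p^\sigma)\ge r(m,h)-3\varepsilon$. We may assume $R(p^\sigma)\le m$, because $r(m,h)\le m$.

Fix $j\ge2$. Let $t$ be the first time in the run of $p^\sigma$ at which $x_j^\sigma$ has executed for $\eta$. We claim that $x_{j-1}^\sigma$ finishes by time $t$.

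Suppose not, and let $X$ correspond to the $(j-1)$-bundle of $\sigma$. Every task of $X\setminus\{x_j^\sigma\}$ is a successor of $x_{j-1}^\sigma$, so none has executed by time $t$. Obtain $p'$ from $p^\sigma$ by setting all entries on $X$ to $\eta$. The two runs coincide on $[0,t)$, so $x_j^\sigma$ finishes at time $t\le m$ in the run of $p'$.

Since $[X;\eta,\beta]\le p'$, Definition 4 shows that $x_j^\sigma$ finishes by time $\alpha m$ in the run of $[X;\eta,\beta]$. So $\sigma$ is early at $j$. This contradiction proves the claim.

Thus each $x_j^\sigma$ with $j\ge2$ finishes at least $1-\eta$ after $x_{j-1}^\sigma$. Since $\sigma$ is slow, $x_1^\sigma$ finishes no earlier than $t_0+1-\delta$. Hence

$$R(p^\sigma)\ge t_0+h-\delta-h\eta\ge r(m,h)-3\varepsilon.$$

Lemma 4(a) completes the proof. ∎

## VI. SCHEDULER DESIGN

### A. A Scheduler That Attains the Bound

The *level* of a task is the largest number of tasks on a path ending at it. The *level scheduler* processes levels in increasing order, with a barrier after each. Within a level, it starts tasks in a fixed order, each on the first free processor.

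**Theorem 4.** On $m$ identical processors, the level scheduler is online, non-preemptive, non-stalling and strictly TA-free. Its ratio is at most $r(m,h)$ on every task system of height at most $h$. DDE with the same task order also has ratio at most $r(m,h)$.

*Proof.* The first three properties are immediate. Let $b_1\le\dots\le b_m$ be the times at which the processors become available. Dispatching $v$ replaces $b_1$ by $b_1+p_v$ and sorts the list again. A barrier replaces every entry by $b_m$. Both operations are coordinatewise monotone, so all finish times are monotone in $p$.

Consider a level with work $W'$ whose last task to finish is $v$. All processors are busy from the start of the level until $v$ starts. So the level lasts at most $(W'-p_v)/m+p_v$. Summing over levels and using (1),

$$R\le W/m+h(1-1/m)\,\mathrm{OPT}\le(h+1-h/m)\,\mathrm{OPT}.$$

Also $R\le m\cdot\mathrm{OPT}$, because the scheduler is non-stalling.

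DDE starts each task as soon as it is ready, all earlier tasks in the order have started, and a processor is free. By induction along the order, all three conditions hold by the task's start time in the level schedule. So DDE finishes no later. ∎

### B. Dropping One Assumption

**Theorem 5.** On $m$ identical processors, every task system has a scheduler with any three of the four properties in Theorem 1 and with the following ratio.

| Property dropped | Ratio at most |
|---|---|
| TA-free | $2-1/m$ |
| Online | $1$ |
| Non-stalling | $3-1/m$ |
| Non-preemptive | $2-1/m$ |

*Proof.* Let $G(p)=W(p)/m+(1-1/m)L(p)$. This function is monotone, and $G\le(2-1/m)\,\mathrm{OPT}$.

**Without TA freedom.** Greedy list scheduling finishes by time $G(p)$ [2].

**Without the online requirement.** Use an optimal schedule. It does not stall. The function $\mathrm{OPT}$ is monotone, because start times that are feasible for a vector remain feasible for any smaller vector.

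**With stalling.** Set aside one sink $z$, and schedule the other tasks greedily. Let $G'$ be the value of $G$ for those tasks. They finish by time $G'$, and $G'$ is known once they have finished. Start $z$ at exactly time $G'$. The response time $G'+p_z$ is monotone and is at most $(3-1/m)\,\mathrm{OPT}$.

**With preemption.** Whenever $k$ unfinished tasks are ready, execute each at rate $m/(m+k-1)$. The total rate lies in $[1,m]$. All ready tasks advance at the same rate, so the run is a time change of the earliest-start schedule on unlimited processors. If $k(s)$ tasks execute at time $s$ in that schedule, then

$$R(p)=\int_0^{L(p)}\Big(1+\frac{k(s)-1}{m}\Big)\,ds=G(p).$$

This is monotone in $p$. ∎

### C. Safe WCRT Analysis without Monotonicity

A single simulation needs only WCET safety. The following scheduler is a simple form of resource reclaiming [15], [16].

**Theorem 6.** Suppose that $m_k\ge2$ for all $k$. Every task system has an online, non-preemptive, non-stalling, WCET-safe scheduler with ratio at most

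$$1+\sum_k\frac{m_k}{\lfloor m_k/2\rfloor}\le3K+1.$$

*Proof.* From each type, form two disjoint groups of $\lfloor m_k/2\rfloor$ processors. Offline, compute a greedy all-WCET schedule on the first groups. Call it the *table*, and let $s_v$ be its start times. At runtime, apply two rules in this order.

1. If $v$ has not started before $s_v$, start it at $s_v$ on its table processor.
2. From the first time $t_1$ at which a task finishes in less than its WCET, each idle second-group processor starts a waiting ready task of its type whenever one exists.

By induction on $s_v$, each task starts by $s_v$ and finishes by $s_v+\mathrm{WCET}_v$. Indeed, its predecessors have finished by $s_v$. Its table processor is then free, because that processor executes tasks only within their table slots.

Under the WCET vector, rule 2 never applies and the run equals the table. So the scheduler is WCET-safe.

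Before $t_1$, the run agrees with the greedy table. From $t_1$ on, the second groups are greedy. In both periods, a ready task of type $k$ waits only while at least $\lfloor m_k/2\rfloor$ processors of that type are busy. In particular, the scheduler does not stall.

Build a path backward from the last task to finish, always choosing the predecessor that finishes last. At every time before $R(p)$, some task of this path is executing or is ready and waiting. Hence

$$R\le L+\sum_k\frac{W_k}{\lfloor m_k/2\rfloor},$$

and (1) gives the bound. ∎

## VII. EVALUATION

Our evaluation is analytical. The table gives the best worst-case ratio of deterministic online schedulers on $m\ge2$ identical processors.

| Requirement | Preemption | Stalling | Best ratio |
|---|---|---|---|
| None | no | no | $2-1/m$ [2], [17] |
| WCET-safe | no | no | at most 4, or 3 for even $m$ |
| TA-free | no | no | exactly $m$; exactly $r(m,h)$ at height $\le h$ |
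| TA-free | no | yes | at most $3-1/m$ |
| TA-free | yes | no | at most $2-1/m$ |
| Strictly TA-free | either | either | exactly $m$; exactly $r(m,h)$ at height $\le h$ |

**Scope.** The lower bounds use adversarial execution times, so they do not conflict with the small average loss measured in [1]. They also need wide intervals. If $\mathrm{WCET}_v\le\rho\cdot\mathrm{BCET}_v$ for every task, then DDE built from a greedy all-WCET trace satisfies

$$R(p)\le(K+1)\,\mathrm{OPT}(\mathrm{WCET})\le(K+1)\rho\,\mathrm{OPT}(p).$$

**Size.** The DAG of Theorem 1 is very large, since it comes from a Ramsey theorem. The same is true of the ratio WCET/BCET in Theorems 1 and 2. The DAG of Theorem 2 is singly exponential in $m$. Only Theorem 3 has polynomial size and polynomial WCET/BCET.

## VIII. RELATED WORK

Graham [2] identified multiprocessor anomalies. The optimality of his ratio $2-1/m$ among deterministic online schedulers is shown in [17]. TA-free dynamic schedulers were given by Voudouris et al. [4], Chen et al. [5], Dai et al. [6] and Zhu et al. [1]. These works construct particular schedulers and prove them safe. To our knowledge, no lower bound beyond the general online bounds was known for the class of TA-free schedulers.

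The closest structural work is in stochastic project scheduling. The preselective policies of Igelmund and Radermacher [7] choose a fixed waiting task in every minimal set of tasks that cannot run together. That literature relates such policies to monotonicity and continuity of all start times, and it also studies policies derived from a fixed task order [8], [9]. The choice of $w$ in Lemma 2 and the counting in Theorem 3 are related to the waiting-task idea. Theorems 1 and 2 assume only that the response time is monotone, so the start order may vary between runs.

Salamon and Galpin [18] bound the slowdown caused by adding level barriers or series-parallel constraints when processors are unlimited. Their lower bounds concern those particular restrictions. Manacher [15] and Shen et al. [16] study how to start tasks early without violating a reference schedule, which is the setting of Theorem 6.

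Two combinatorial tools are borrowed: the Ramsey theorem for ordered posets [10], [11], and the unique-path constructions of Hesse [12] and of Coppersmith and Elkin [13]. The DAG in Section II-C is the standard example of poset dimension theory.

## IX. CONCLUSION

For deterministic online schedulers that neither preempt nor stall, TA freedom rules out any worst-case guarantee better than that of sequential execution. On identical processors the exact price at height $h$ is $\min\{m,h+1-h/m\}$, and DDE with a level order attains it. Strict TA freedom carries the same price even with preemption and stalling. Safe analysis by one simulation is much cheaper: its ratio is at most $3K+1$ when every type has at least two processors.

Two questions remain open. We do not know whether Theorem 1 holds on DAGs of polynomial size. We also do not know the best ratio when shortening tasks may raise the response time by a small fixed factor.

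## APPENDIX

**Proof of Lemma 1: Behavior of Pairs.**

(a) TA freedom gives $R(p)\le R([\{u,v\};\mu_j,\mu_i])<\frac32\mu_j$. Both tasks have length $\mu_j$, so both start before $\mu_j/2$.

(b) Suppose that both have started by time $t$ and finish after $t$. By (2), $t<R(p)\le n\mu_2$. Obtain $p'$ by raising the times of $u$ and $v$ to $\mu_3$. The runs of $p$ and $p'$ coincide until after $t$. So both tasks finish by $t+\mu_3$ in the run of $p'$. By (2),

$$R(p')\le t+\mu_3+n\mu_2\le\mu_3+2n\mu_2<\tfrac32\mu_3.$$

Since $[\{u,v\};\mu_3,\mu_0]\le p'$, TA freedom shows that the pair is parallel, a contradiction. ∎

**Proof of Lemma 3: Independence along a Line.**

Suppose that there is a path

$$x_{i_0}^{\sigma_0}\to x_{i_1}^{\sigma_1}\to\dots\to x_{i_e}^{\sigma_e},\qquad e\ge1,\quad \sigma_0=\sigma_e=\sigma.$$

Let $d_t$ be the direction of $\sigma_t$, let $d=d_0$, and let $\ell_t=i_t-i_{t-1}>0$. Each edge gives $\sigma_t(i_{t-1})=\sigma_{t-1}(i_{t-1})$, and hence

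$$\sigma_t(i_t)=\sigma_{t-1}(i_{t-1})+\ell_t\,(d_t,d_t^2).$$

Summing over $t$ and using $\sigma_e=\sigma_0$,

$$\sum_t\ell_t\,(d_t,d_t^2)=\Big(\sum_t\ell_t\Big)(d,d^2)\quad\text{in }\mathbb Z_{hq}\times\mathbb Z_{hq^2}.$$

Since $\sum_t\ell_t\le h-1$, both sides lie in $[0,hq)\times[0,hq^2)$ as integer vectors. So the equality holds over the integers. Expanding the square gives $\sum_t\ell_t(d_t-d)^2=0$.

In particular $d_1=d$. The lines $\sigma_1$ and $\sigma_0$ then have the same direction and the same position at step $i_0$, so they are equal. This contradicts the definition of an edge. ∎

**Proof of Lemma 4: Many Slow Lines.**

(a) If $h<m$, call the layer-1 tasks outside the block of $\sigma$ *fillers*. If $h=m$, there are no fillers. Call a task *minor* if it is neither a filler nor a task of $\sigma$. The minor tasks have total length at most

$$n\lambda_0+(m-h)\lambda/\kappa\le2\varepsilon\lambda.$$

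Every ancestor of a task of $\sigma$ lies in the block of $\sigma$, and is minor by Lemma 3. Execute these ancestors sequentially.

Next, execute the $h$ tasks of $\sigma$ simultaneously. If $h<m$, list-schedule the fillers, which are sources, on the other $m-h$ processors at the same time. The fillers take at most

$$\frac{N\delta}{m-h}+\delta\le\lambda+N\lambda_0+\delta\le(1+2\varepsilon)\lambda.$$

Finally, execute the remaining minor tasks sequentially. The total time is at most $(1+4\varepsilon)\lambda$. In the heterogeneous case, $\sigma$ has exactly $m_k$ tasks of type $k$, so the same schedule is feasible.

(b) Let $p^0$ equal $\delta$ on layer 1 and $\lambda_0$ elsewhere. In its run, at most $mt_0/\delta\le(1-\varepsilon)N$ tasks of layer 1 finish by time $t_0$. Call a line *pending* if its layer-1 task finishes after $t_0$. At least $\varepsilon N$ lines are pending.

Discard each line that is the only pending line in its 1-bundle. This removes at most $N/q\le\varepsilon N/4$ lines.

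Let $\sigma$ be a remaining pending line, and let $\tau\ne\sigma$ be a pending line in the same 1-bundle. The task $x_1^\tau$ precedes $x_2^\sigma,\dots,x_h^\sigma$. So in the run of $p^0$, none of these has executed by time $t_0$. Also, $x_1^\sigma$ has executed for less than $\delta$.

The vector $p^\sigma$ is obtained from $p^0$ by lengthening only the tasks of $\sigma$, none of which has finished by $t_0$. By Definition 1, the two runs coincide on $[0,t_0]$. So $\sigma$ is slow. ∎
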